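# Each Joint Can Square the Recovery Time in Fault-Tolerant Control of N Degrees-of-Freedom Manipulators Subject to Torque Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long the subsystem-based fault-tolerant control (SBFC) of Shahna and Mattila can remain saturated after a transient actuator fault. The main results concern set-point control of frictionless manipulators with $n$ degrees of freedom (DoF), constant inertia, and a constant load bounded by a fixed fraction of the torque limits. Let $R\ge1$ be the normalized fault duration, and let $\kappa$ bound the spread of the inertias and torque limits. With adaptation switched off, all actuators leave saturation permanently within time $O\big((R^2+\ln\kappa)^{2^{n-1}}\big)$. For $n\ge2$, a nonzero load fraction, and $\kappa\ge R^{n2^{n+4}}$, a telescopic arm with one faulty actuator needs at least this order of time. This holds for every fixed choice of gains, with or without adaptation. The constants depend on $n$, the load fraction, and a gain ratio. Using the inertia matrix in the non-adaptive law reduces the time to $O(R^2)$ for every $n$. Finally, a 2-DoF system with configuration-dependent inertia is constructed that can remain saturated forever, under any online tuning that keeps the gains bounded away from zero.

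## I. INTRODUCTION

Subsystem-based control needs very little model information. The SBFC of Shahna and Mattila [1] uses one scalar bound on the inertia, clips each joint torque separately, and tunes its gains by the JAYA algorithm. It is stated to be uniformly exponentially stable for $n$ DoF despite faults and torque limits. However, the rate in [1] involves a constant that absorbs the saturation and therefore depends on the trajectory. Bounded torque cannot remove arbitrarily large errors at a uniform exponential rate, so any exponential phase comes after a delay. The size of that delay determines how far such a guarantee can be taken.

The closest results establish convergence or give sufficient conditions for recovery. A saturated linear law globally stabilizes a double integrator [2], [3], and the energy function used below comes from that theory. Zavala-Río and Santibáñez [4] prove global regulation of manipulators using strictly increasing saturation functions. Dong, Guo, and Berger [5] bound the recovery of a tracking reserve under degraded actuation, using scalar bounds on the input gain. Zhao, Zhu, and Guo [6] construct an inertia matrix whose circular motions defeat unsaturated PID control.

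Two further ideas are related to the proofs. Splitting a flow into separated spectral scales is used in [7] to bound the length of gradient flows, and amplification along a cascade is the theme of the peaking phenomenon [8]. We know of no earlier bound that identifies how the recovery time of a clipped joint-wise law grows with the number of joints.

The contributions are as follows:

1. For constant inertia and fixed gains, the recovery time has an upper bound that is polylogarithmic in the spread $\kappa$. A single-scale energy estimate gives a bound linear in $\kappa$.
2. For nonzero load and sufficiently wide spread, a matching lower bound shows that each added joint squares the worst-case time. It also applies to the adaptive SBFC with any fixed parameters.
3. For constant inertia and fixed gains, replacing the scalar inertia bound by the inertia matrix removes the dependence on $n$ and $\kappa$.
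4. For general configuration-dependent inertia, recovery can fail altogether.

Section II states the model. Section III proves the upper bounds, and Section IV constructs the worst-case manipulators.

## II. MODELING THE SYSTEM AND DEFINING THE PROBLEM

### A. N DoF Manipulator

Consider the frictionless manipulator

$$I(q)\ddot q+C_m(q,\dot q)\dot q=T+d,\qquad q\in\mathbb R^n, \tag{1}$$

where $d$ collects gravity and external loads. The torque limits are $|T_i|\le\bar T_i$, and $\bar T=\operatorname{diag}(\bar T_i)$. The set-point $x_d$ is constant, and $e=q-x_d$.

**Assumption (1):** Except in Section IV-C, $I$ is constant and positive definite, so that $C_m=0$. The load is constant, and $|d_i|\le\theta\bar T_i$ for a fixed $\theta\in(0,1)$.

The *spread* of the manipulator is

$$\frac{\lambda_{\max}(I)}{\lambda_{\min}(I)}\left(\frac{\max_i\bar T_i}{\min_i\bar T_i}\right)^2 .$$

### B. Faulty Dynamic Model and Torque Constraint

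As in [1], actuator $i$ delivers

$$T_i=S_i\big((1-\epsilon_i)T_{c,i}+\epsilon_iT_{sat,i}\big), \tag{2}$$

where $T_c$ is the command and $S_i$ clips to $[-\bar T_i,\bar T_i]$.

A *transient fault of duration $h$* begins at $t=0$, with the loop at equilibrium. During $[0,h]$, the faulty actuators deliver arbitrary measurable torques within their limits. Model (2) produces any such torque with $\epsilon_i=1/2$ and a suitable $T_{sat,i}(t)$. After time $h$, all actuators are healthy.

### C. Control Law and Recovery Time

The SBFC is

$$\begin{aligned}
Q_1&=e,\qquad Q_2=\dot e+\tfrac12(\delta_1+\zeta_1\hat\phi_1)e,\\
T_c&=-\tfrac12(\delta_2+\zeta_2\hat\phi_2)\,\bar m\,Q_2,\\
\dot{\hat\phi}_j&=-k_j\sigma_j\hat\phi_j+\tfrac12\zeta_jk_j\|Q_j\|^2,\qquad \hat\phi_j\ge0 .
\end{aligned}\tag{3}$$

Here $\bar m=\sup_q\lambda_{\max}(I(q))$, which is written $I_{min}^{-1}$ in [1]. The *frozen* SBFC has $\zeta_1=\zeta_2=0$ and is a clipped PD law.

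We measure time in units of $2/\delta_1$ and rescale the torques accordingly. The fault then lasts $R=\delta_1h/2$, and we assume $R\ge1$. The frozen law becomes

$$T_c=-k(\dot e+e),\qquad k=k_0\bar m,\qquad k_0=\delta_2/\delta_1 .$$

Let $x=e-d/k$ be the deviation from equilibrium, and let $s=\dot x+x$. After the fault,

$$I\ddot x=-g,\qquad g_i=\varphi_i(s_i),\qquad \varphi_i(r)=\max\{-\bar T_i-d_i,\ \min(kr,\ \bar T_i-d_i)\}. \tag{4}$$

At all times, including during the fault,

$$|(I\ddot x)_i|\le2\bar T_i,\qquad x(0)=\dot x(0)=0 . \tag{5}$$

**Definition (1):** Actuator $i$ is *saturated* when $|T_{c,i}|>\bar T_i$. The *recovery time* $t_{\rm rec}$ is the least $t\ge R$ after which no actuator is saturated.

After $t_{\rm rec}$, the frozen loop is linear, and its poles have real parts at most $-\min(k_0/2,1)$. Thus $t_{\rm rec}$ is the delay before the exponential phase.

Below, $c$ and $C$ denote positive constants that depend only on $n,\theta,k_0$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

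## III. RECOVERY ANALYSIS OF THE SBFC STRATEGY

This section concerns the frozen law on a manipulator of spread at most $\kappa$. We scale masses and torques so that $\bar m=1$. The Euclidean norm is $\|v\|$, and for vectors $|v|^2=v^\top Iv$.

### A. Energy and Modal Coordinates

Define

$$\Phi=\sum_i\int_0^{s_i}\varphi_i(r)\,dr,\qquad H=\tfrac12|\dot x|^2+\Phi .$$

By (4), for $t\ge R$,

$$\dot H=-\dot x^\top g+g^\top(\ddot x+\dot x)=-D,\qquad D:=|\ddot x|^2 . \tag{6}$$

An unsaturated joint contributes $ks_i^2/2$ to $\Phi$. A saturated joint contributes at least $(1-\theta)\bar T_i|s_i|/2$, and it has $k|s_i|>(1-\theta)\bar T_i$. Hence no actuator can saturate again once

$$H\le H_*:=(1-\theta)^2\min_i\bar T_i^2/(2k). \tag{7}$$

Choose a basis with $b_i^\top Ib_l=\delta_{il}$ and $b_i^\top\bar T^2b_l=\nu_i^2\delta_{il}$, where $\nu_1\ge\dots\ge\nu_n>0$. Set $\nu_{n+1}=0$. Then

$$\min_i\bar T_i^2\le\nu_n^2\le\nu_1^2\le\kappa\min_i\bar T_i^2 . \tag{8}$$

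Let $\Pi_j$ be the $I$-orthogonal projection onto $\operatorname{span}(b_1,\dots,b_j)$, and let $\Pi_j^\perp=\mathrm{Id}-\Pi_j$.

By (5), the $i$th modal acceleration $b_i^\top I\ddot x$ has modulus at most $2\sqrt n\,\nu_i$. We integrate this bound and use $|g^\top v|\le2\sqrt n\|\bar Tv\|$. For every horizon $t^*\ge R$, the following hold on $[R,t^*]$:

$$|\Pi_j^\perp\dot x|^2\le C\nu_{j+1}^2t^{*2},\qquad |g^\top\Pi_j^\perp s|\le C\nu_{j+1}^2t^{*2}. \tag{9}$$

Convexity gives $\Phi\le g^\top s$, so the case $j=0$ yields $H(R)\le C\nu_1^2R^2$.

Next, write $s=s'+s''$, where $s'$ retains the unsaturated joints and $s''$ the saturated ones. Since $\bar m=1$, we have $|s'|\le\|s'\|\le\sqrt{2\Phi/k}$. Also, $\nu_j|\Pi_js''|\le\|\bar Ts''\|\le2\Phi/(1-\theta)$. Therefore,

$$|\Pi_js|\le C\big(\sqrt\Phi+\Phi/\nu_j\big). \tag{10}$$

### B. Dissipation at One Scale

The next lemma shows that the energy falls at a rate set by mode $j$ until it reaches the level that the slower modes may have accumulated.

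**Lemma (1):** There are constants $K\ge1$ and $c_0\in(0,1)$ with the following property. Let $1\le j\le n$, $t\ge R$, and $H_0=H(t)>0$. Put

$$\ell=1+\sqrt{H_0}/\nu_j,\qquad m=\min(H_0,\nu_j^2).$$

If $t+\ell\le t^*$ and $H_0\ge K\nu_{j+1}^2t^{*2}$, then $H(t+\ell)\le H_0-c_0\ell m$.

**Proof:** Note that $\ell\sqrt m\le2\sqrt{H_0}$ and $\ell m\le2H_0$. Let $\eta\in(0,1/7)$ be a small constant to be fixed below. By (9), we can choose $K$ so that, on $[R,t^*]$,

$$|\Pi_j^\perp\dot x|^2\le\eta H_0,\qquad |g^\top\Pi_j^\perp s|\le\eta H_0/2 .$$

At any instant of this interval with $\Phi\ge\eta H_0$, (10) gives

$$\tfrac12\Phi\le g^\top\Pi_js\le\sqrt D\,|\Pi_js|\le C\sqrt D\big(\sqrt\Phi+\Phi/\nu_j\big).$$

At such an instant, $D\ge c_1\min(\Phi,\nu_j^2)\ge c_1\eta m$, with $c_1$ independent of $\eta$.

Set $c_0=\eta\min(1,c_1/3)$, and suppose that $\int_t^{t+\ell}D<c_0\ell m$. The first and last thirds of the window then contain times $t'$ and $t''$ at which $D<c_1\eta m$. At both times $\Phi<\eta H_0$, so (10) gives

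$$|\Pi_js(t')|+|\Pi_js(t'')|\le C\sqrt\eta\,\ell\sqrt{H_0}. \tag{11}$$

On the other hand, $H(t')\ge(1-2\eta)H_0$. Subtracting $\Phi$ and the kinetic energy of the slower modes gives

$$|\Pi_j\dot x(t')|^2\ge(2-7\eta)H_0\ge H_0 .$$

By the Cauchy–Schwarz inequality, $\dot x$ varies over the window by at most $\ell\sqrt{c_0m}\le2\sqrt{\eta H_0}$. Since

$$s(t'')-s(t')=\dot x(t'')-\dot x(t')+\int_{t'}^{t''}\dot x\,dt,$$

we obtain

$$|\Pi_j(s(t'')-s(t'))|\ge\big(\tfrac13-4\sqrt\eta\big)\ell\sqrt{H_0}.$$

For small $\eta$, this contradicts (11). The lemma follows from (6). ∎

### C. Upper Bound on the Recovery Time

**Theorem (1):** Under Assumption (1), for every manipulator of spread at most $\kappa$ and every transient fault of duration $R\ge1$, the frozen SBFC satisfies

$$t_{\rm rec}\le C\min\Big\{(R^2+\ln\kappa)^{2^{n-1}},\ \kappa R^2\Big\}.$$

**Proof:** Enlarge $K$ so that $H(R)\le K\nu_1^2R^2$. For a large constant $C_1$, set

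$$t_0=R,\qquad t_j=C_1(t_{j-1}^2+\ln\kappa).$$

We prove by induction that

$$H(t_j)\le\max\{K\nu_{j+1}^2t_j^2,\ H_*\}. \tag{12}$$

This holds for $j=0$. In the induction step, we may assume $H(t_{j-1})\le K\nu_j^2t_{j-1}^2$, since otherwise $H\le H_*$ already. Starting at $t_{j-1}$, apply Lemma (1) with $t^*=t_j$ on consecutive windows, for as long as $H$ exceeds the right side of (12). Every window has length at most $1+\sqrt K\,t_{j-1}$, and there are two kinds.

- Windows with $H_0>\nu_j^2$ dissipate at least $c_0\nu_j^2$ per unit length. Their total length is at most $Kt_{j-1}^2/c_0$.
- Windows with $H_0\le\nu_j^2$ have length at most 2 and multiply $H$ by at most $1-c_0$. By (7) and (8), there are at most $C(1+\ln\kappa)$ of them.

For large $C_1$, all these windows fit before $t_j$, which proves (12).

Since $\nu_{n+1}=0$, we have $H(t_n)\le H_*$ and hence $t_{\rm rec}\le t_n$. The recursion gives $t_n\le C(R^2+\ln\kappa)^{2^{n-1}}$.

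For the second bound, apply Lemma (1) with $j=n$ directly from time $R$. The same count gives $t_{\rm rec}\le C(\nu_1^2R^2/\nu_n^2+1+\ln\kappa)\le C\kappa R^2$. ∎

**Corollary (1):** Under Assumption (1), replace $\bar mQ_2$ by $IQ_2$ in the frozen law. Then $t_{\rm rec}\le CR^2$, where $C$ depends only on $\theta$ and $k_0$.

**Proof:** Each coordinate of $Ie$ now obeys an independent 1-DoF frozen loop. Apply Theorem (1) with $n=\kappa=1$. ∎

## IV. VALIDITY OF THE BOUNDS: WORST-CASE MANIPULATORS

### A. A Telescopic Arm

For $0<\gamma\le1/6$, let $A$ be tridiagonal, with diagonal entries $1$ and adjacent entries $-\gamma$. Take

$$I=A^{-1},\qquad \bar T_1=1,\qquad \bar T_{j+1}\le\gamma^2\bar T_j,\qquad d_j=\theta\bar T_j . \tag{13}$$

The spectrum of $A$ lies in $[2/3,4/3]$. Thus $I$ has condition number at most 2, and $k\in[k_0,2k_0]$, with $k\to k_0$ as $\gamma\to0$.

**Remark (1):** This is the inertia of a chain of collinear prismatic joints. If link $j$ has mass $m_j$ and velocity $\sum_{i\le j}r_i\dot q_i$, then $I^{-1}=BB^\top$, where $B$ is lower bidiagonal with

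$$B_{jj}=\frac1{r_j\sqrt{m_j}},\qquad B_{j+1,j}=-\frac1{r_{j+1}\sqrt{m_j}} .$$

The Cholesky factor of $A$ has this sign pattern, so positive masses $m_j$ and gear ratios $r_j$ can be found recursively.

Put $Y=Ix$ and $P=\dot Y+Y$, with $P_0=P_{n+1}=0$. Let $y_j=Y_j/\bar T_j$ and $p_j=P_j/\bar T_j$. Since $s=AP$, a healthy joint obeys

$$\ddot y_j=-\varphi(p_j-w_j),\qquad w_j=\gamma(P_{j-1}+P_{j+1})/\bar T_j, \tag{14}$$

where $\varphi(r)=\max\{-1-\theta,\min(kr,1-\theta)\}$.

We work on $[0,t^*]$ with $t^*=\gamma^{-1/3}$. There, (5) gives

$$|\dot y_j|\le2t,\qquad |y_j|\le t^2,\qquad |p_j|\le3\gamma^{-2/3}. \tag{15}$$

The mechanism is as follows. While joint $j$ oscillates, its motion dominates the feedback signal of the weaker joint $j+1$. That joint then fails to oppose its load and gains momentum in proportion to the elapsed time. Dissipating this momentum takes the square of that time.

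**Definition (2):** Joint $j$ is *launched at time $\tau$* if all actuators are healthy after $\tau$ and

- (a) $|Y_i|+|\dot Y_i|\le\bar T_j$ on $[\tau,t^*]$ for all $i<j$;
- (b) $\dot y_j(\tau)\ge\theta\tau/4$.

**Lemma (2):** Let $\gamma$ be sufficiently small, and let joint $j$ be launched at a time $\tau$ with $\ln(1/\gamma)\le\tau\le\gamma^{-1/7}$. Then actuator $j$ is saturated at some time $t\ge c\tau^2$. If $j<n$ and $\bar T_{j+1}=\gamma^2\bar T_j$, then joint $j+1$ is launched at a time $\tau'\asymp\tau^2$.

**Proof:** *Step 1: a long oscillation.* By (a) and (15), $|w_j|\le2\gamma$ on $[\tau,t^*]$. Define

$$E=\tfrac12\dot y_j^2+\int_0^{p_j}\varphi(r)\,dr .$$

Since $\varphi$ is $k$-Lipschitz, (14) and (15) give

$$\dot E=-\varphi(p_j)^2+O(\gamma^{2/3}),\qquad E(\tau)\asymp\tau^2 . \tag{16}$$

Let $Z=[-b,b]$, with $b=1+2/k_0$. Whenever $p_j\notin Z$, actuator $j$ is saturated and $|\varphi(p_j)|\ge1-\theta$. Fix a large constant $L$. Let $t'$ be the first time after $\tau$ at which $E=L$, or $t^*$ if this does not occur.

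Consider a unit subinterval of $[\tau,t']$ in which $p_j$ visits $Z$. At that visit, $|\dot y_j|\ge\sqrt{2L-4b}$. Since $|\ddot y_j|\le2$, the derivative $\dot p_j$ has constant sign and modulus at least $\sqrt{2L-4b}-4$ throughout the subinterval. We can therefore choose $L$ so that $p_j$ spends at most $\theta/4$ of each unit subinterval in $Z$.

By (16), $E$ falls by an amount between $c$ and $5$ on each unit subinterval. Hence

$$t'-\tau\asymp\tau^2,\qquad t'<t^*/2,$$

where the last inequality uses $\tau^2\le\gamma^{-2/7}$. Actuator $j$ is saturated somewhere in $[t'-1,t']$, which proves the first assertion.

*Step 2: drift of the next joint.* The argument of $\varphi$ for joint $j+1$ is $-p_j/\gamma+O(\gamma^{-2/3})$. Whenever $p_j\notin Z$, actuators $j$ and $j+1$ are therefore saturated in opposite directions, and

$$\ddot y_j+\ddot y_{j+1}=2\theta .$$

At other times this sum is at least $-2$. Thus $\dot y_j+\dot y_{j+1}$ gains at least $2\theta(1-\theta/4)-\theta/2\ge\theta$ per unit subinterval. Using (15) at $\tau$ and $|\dot y_j(t')|\le\sqrt{2L}$, we obtain

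$$\dot y_{j+1}(t')\ge\theta(t'-\tau)-C\tau . \tag{17}$$

*Step 3: the first $j$ joints settle.* For $w_j=0$ and $k=k_0$, the scalar loop (14) is globally asymptotically stable. This follows from $\dot E=-\varphi(p_j)^2$ and LaSalle's principle. The attraction is uniform on the compact set $\{E\le L\}$. Given a small constant $r>0$, continuous dependence therefore gives, for small $\gamma$, a time $t''\le t'+C$ at which $|y_j|+|\dot y_j|\le r$.

While it is unsaturated, joint $j$ is a stable linear system with input $O(\gamma)$, so its state stays below $C(r+\gamma)$. For small $r$, it remains unsaturated until $t^*$. The joints $i<j$ are also unsaturated, since (a) and (15) give $|s_i|\le C\bar T_j\le C\gamma^2\bar T_i$.

Consequently, on $[t'',t^*]$, the vector $U=(Y_1,\dots,Y_j)$ satisfies

$$\ddot U=-kA_j(\dot U+U)+k\gamma P_{j+1}(0,\dots,0,1)^\top,$$

where $A_j$ is the leading $j\times j$ block of $A$. This block is symmetric, with spectrum in $[2/3,4/3]$. Diagonalizing it and using (15) gives

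$$\|U\|+\|\dot U\|\le C\bar T_je^{-c(t-t'')}+C\gamma^{1/3}\bar T_{j+1}.$$

Thus (a) holds for joint $j+1$ from $\tau'=t''+C\ln(1/\gamma)$ onward. Since $\tau'-t'\le C\tau$, (17) gives

$$\dot y_{j+1}(\tau')\ge\theta\tau'-C\tau\ge\theta\tau'/4 .$$

This is (b). ∎

### B. Lower Bound on the Recovery Time

**Theorem (2):** Let $n\ge2$, $R\ge1$, and $\kappa\ge R^{n2^{n+4}}$. Fix any positive values of the eight SBFC parameters. There are a manipulator satisfying Assumption (1) and a fault of actuator 1 alone, lasting at most $R$, such that

$$t_{\rm rec}\ge c\,(R^2+\ln\kappa)^{2^{n-1}} .$$

The manipulator has spread at most $\kappa$, and its inertia has condition number at most 2. The bound holds for both the frozen and the adaptive SBFC.

**Proof:** We first treat the frozen law. It suffices to obtain $cR^{2^n}$ for large $R$ and $c(\ln\kappa)^{2^{n-1}}$ for large $\kappa$, and then choose the better example. Bounded values are covered by $t_{\rm rec}\ge1$.

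*Case 1: a long fault.* In (13), take $\gamma=R^{-2^{n+2}}$ and $\bar T_{j+1}=\gamma^2\bar T_j$ for all $j$. The spread is at most $2\gamma^{-4(n-1)}\le\kappa$.

Let actuator 1 be stuck at $+\bar T_1$ on $[0,R]$. Then $\dot y_1(R)=(1+\theta)R$, so joint 1 is launched at $\tau_1=R$. Lemma (2) successively launches joint $j$ at a time $\tau_j\asymp R^{2^{j-1}}$. These times satisfy its hypothesis for large $R$, because $\tau_n\asymp\gamma^{-1/8}$. A last application gives $t_{\rm rec}\ge c\tau_n^2\ge cR^{2^n}$.

*Case 2: a short fault.* Put $\Lambda=\ln\kappa$ and take

$$\gamma=\Lambda^{-2^{n+1}},\qquad \bar T_2=\rho:=\kappa^{-1/4},\qquad \bar T_{j+1}=\gamma^2\bar T_j\quad(j\ge2).$$

For large $\kappa$, (13) holds and the spread is at most $\kappa$.

Let $\lambda=-\mu+\mathrm i\omega$, with $\omega\ge0$, be a root of $\lambda^2+k\lambda+k=0$. The quantities $\mu$, $|\lambda|$, and $|1+\lambda|$ lie between positive constants. For a small constant $r$ and $\beta=\theta/2$, define

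$$\tilde Y(t)=r\operatorname{Im}\frac{e^{\mathrm i\beta+\lambda(t-1)}}{1+\lambda}.$$

This function solves the unsaturated scalar loop, and

$$\dot{\tilde Y}+\tilde Y=re^{-\mu(t-1)}\sin(\omega(t-1)+\beta).$$

During $[0,1]$, a faulty actuator 1 can produce any acceleration with $|\ddot Y_1|\le1-\theta$. For small $r$, it can therefore steer $(Y_1,\dot Y_1)$ to $(\tilde Y(1),\dot{\tilde Y}(1))$. Let the fault end there.

By (15), $|\gamma P_2|\le3\gamma^{1/3}\rho$. Linear stability then shows that actuator 1 stays unsaturated on $[1,t^*]$ and that

$$|Y_1-\tilde Y|+|\dot Y_1-\dot{\tilde Y}|\le\rho/2 . \tag{18}$$

Define $t'$ by $re^{-\mu(t'-1)}=\rho/\gamma^2$, so that $t'\asymp\Lambda$. Call a time $t\in[1,t']$ *favorable* if $\omega(t-1)\bmod2\pi$ lies in $[0,\pi-2\beta]$. At such a time, (18) gives $w_2\ge c/\gamma$. This dominates $|p_2|$, so $\ddot y_2=1+\theta$. At all other times, $\ddot y_2\ge-(1-\theta)$.

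Each period begins with its favorable part. Hence the favorable times form at least the fraction $1/2-\beta/\pi$ of $[1,t']$, for every $\omega\ge0$. The mean of $\ddot y_2$ on this interval is therefore at least $\theta-2\beta/\pi\ge\theta/2$.

By (18), condition (a) holds for joint 2 from $\tau_2=t'+C\ln(1/\gamma)$ onward. Since $\ln(1/\gamma)=O(\ln\Lambda)$, condition (b) holds as well. Thus joint 2 is launched at $\tau_2\asymp\Lambda$. Lemma (2) now gives $\tau_n\asymp\Lambda^{2^{n-2}}=\gamma^{-1/8}$ and $t_{\rm rec}\ge c\Lambda^{2^{n-1}}$.

*The adaptive law.* Multiply all torque limits, loads, and the faulty torque by $\chi>0$. This does not change the spread. In the variables $e/\chi$, the only change to the closed loop is a factor $\chi^2$ on the forcing terms of the adaptation laws.

As $\chi\to0$, the implicit function theorem gives an equilibrium that tends to the frozen one, with $\hat\phi_j\to0$. The closed loop is locally Lipschitz, so its motion converges to the frozen motion on $[0,t^*]$. The strict inequality $|T_{c,n}|>\bar T_n$ found above therefore persists for small $\chi$. ∎

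**Remark (2):** These examples also restrict exponential estimates about the equilibrium of the frozen loop. Suppose that

$$\|(x,\dot x)(t)\|\le\beta_0e^{-\alpha(t-R)}\|(x,\dot x)(R)\|,\qquad \beta_0\ge1 .$$

The state has norm at most $CR^2$ at time $R$, and at least $c\kappa^{-1/2}$ whenever actuator $n$ is saturated. For large $\kappa$, it follows that

$$\alpha\le\frac{C\ln(\beta_0\kappa)}{(R^2+\ln\kappa)^{2^{n-1}}}.$$

**Remark (3):** A wide spread is necessary. By Theorem (1), a recovery time of order $R^{2^n}$ requires $\kappa\ge cR^{2^n-2}$. In the examples, the late motion is carried by the weakest joints. It keeps their actuators saturated, but it is small compared with the initial motion of joint 1.

### C. Configuration-Dependent Inertia

The constant-inertia assumption in Theorem (1) cannot simply be removed. The next construction adapts the classical time change for the Darboux III oscillator [9], [10]. As in [6], the obstruction is a periodic motion. Here it occurs with both torques held at their limits, so it does not depend on the gains.

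**Theorem (3):** There is a smooth, $2\pi$-periodic, positive definite $I(q)$ on $\mathbb R^2$ with the following property. Take $d=0$, any torque limits, and any constants $\underline\delta,B_0,E_0>0$ and $\bar\epsilon<1$. Then there is a nonempty open set of initial states from which both actuators stay at their limits and $\|e(t)\|\ge E_0$ for all $t$. This holds for (2)–(3) with arbitrary bounded, time-varying, nonnegative parameters satisfying $\delta_1,\delta_2\ge\underline\delta$, and with all faults satisfying $0\le\epsilon_i\le\bar\epsilon$ and $|T_{sat,i}|\le B_0$.

**Proof:** The map

$$q=\frac{z}{2(1-\|z\|^2)}$$

is a diffeomorphism from the unit disc onto $\mathbb R^2$. It sends $\{\|z\|\le0.9\}$ into $\{\|q\|<2.4\}$. On this image, define $I(q)$ by the kinetic energy $\frac12(1-\|z\|^2)\|\dot z\|^2$. Blend it smoothly into the identity near the boundary of $[-\pi,\pi]^2$, and extend it periodically.

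Apply the constant torque $T_i=-\bar T_i$, and put $F=(\bar T_1,\bar T_2)/2$. With $p=(1-\|z\|^2)\dot z$, the Hamiltonian is

$$\mathcal E=\frac{\frac12\|p\|^2+F^\top z}{1-\|z\|^2}.$$

In the time variable $du=dt/(1-\|z\|^2)$, Hamilton's equations become

$$\frac{d^2z}{du^2}=-F-2\mathcal Ez .$$

For $\mathcal E>0$, the orbits are ellipses centered at $-F/(2\mathcal E)$. For $\mathcal E=5\|F\|$, the center has norm $0.1$, and the energy relation gives a circular orbit of radius $\sqrt{0.505}$. This orbit lies in $\|z\|<0.82$. All sufficiently close initial states therefore give periodic orbits in $\|z\|<0.9$, with a common speed bound $V$.

Translate these orbits by $2\pi N(1,1)$. For large $N$, both errors satisfy $e_i\ge N\ge E_0$, and

$$Q_{2,i}\ge\tfrac12\underline\delta N-V .$$

Increasing $N$ further makes $(1-\epsilon_i)T_{c,i}+\epsilon_iT_{sat,i}<-\bar T_i$ for all the admitted parameters and faults. The closed loop then applies exactly the constant torque assumed above, so the translated orbits are closed-loop motions. ∎

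**Remark (4):** A transient fault of sufficient duration can reach these states. Bounded braking stops the arm in finite time, so by time reversal every state is reachable from rest. A slow motion connects any two rest states.

Since $E_0$ is arbitrary, the stability theorem of [1] cannot hold for all inertia matrices with a residual radius independent of the initial state. As in [1], the joint coordinates are unwrapped. We do not claim that this $I(q)$ belongs to an open serial chain.

Table I summarizes the results.

**TABLE I.** Worst-case recovery time. The lower bounds in the first two rows require $n\ge2$ and $\kappa\ge R^{n2^{n+4}}$.

| Inertia | Control law | Recovery time |
|---|---|---|
| Constant | Frozen SBFC | $\Theta\big((R^2+\ln\kappa)^{2^{n-1}}\big)$ |
| Constant | Adaptive SBFC, fixed parameters | $\Omega\big((R^2+\ln\kappa)^{2^{n-1}}\big)$ |
| Constant | Frozen law with $IQ_2$ | $O(R^2)$ |
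| Configuration-dependent, $n=2$ | SBFC, tuned online with $\delta_1,\delta_2\ge\underline\delta$ | Infinite after a sufficiently long fault |

## V. CONCLUSIONS

For constant inertia, nonzero constant load, and sufficiently wide spread, the worst-case recovery time of the frozen SBFC has order $(R^2+\ln\kappa)^{2^{n-1}}$. No fixed choice of the eight parameters lets the adaptive law improve this order. Using the inertia matrix in the frozen law reduces it to $O(R^2)$, while general configuration-dependent inertia can prevent recovery entirely.

The sharp order remains open for zero load, for intermediate spreads, and for gains that keep changing online. An upper bound for the adaptive law is also open.
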